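# Two Users and an Abort: The Collusion Threshold of Rational Harm-Proof Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A transaction fee mechanism is *rational-harm proof* (RHP) if strategic players cannot hurt an honest participant without hurting themselves. Zhang, Park, and Wu showed that a posted-price lottery, run by a committee of miners through multi-party computation (MPC), is incentive compatible, RHP, and profitable for the miners. Their theorem requires that fewer than half of the miners collude, with at most $k$ users, where $k$ is the block size. We determine how far both restrictions can be relaxed.

- *Without an honest majority*, the coalition can abort the MPC after seeing its outcome. The lottery still tolerates one colluding user. With two, every weakly symmetric, truthful, RHP mechanism breaks down: a single bid of zero prevents all other bids from being confirmed.
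- *With an honest majority*, a new revenue rule makes the lottery RHP against any number of colluding users. Its revenue vanishes as congestion grows. We prove that no revenue rule for the lottery does better once $k+1$ users can collude, except possibly on bids exactly at the reserve.

We also show that restarts and bounded slashing do not help. For a class of truthful bounded-fee mechanisms that includes the lottery, no bounded-round protocol among the miners is RHP against half of the committee and two users, when values are unbounded.

## 1 Introduction

A *transaction fee mechanism* (TFM) allocates the $k$ slots of a block, charges the users, and pays the miners. The classical requirements are incentive compatibility for users (UIC), for miners (MIC), and for coalitions of the two [Rou21]. With finite blocks these requirements conflict [CS23]. For coalitions with two users, they conflict even when a committee of $M$ miners runs the mechanism by MPC [SCW23].

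Zhang, Park, and Wu [ZPW26] proposed a guarantee that survives this conflict. *Rational-harm proofness* allows a coalition to profit, provided that nobody else pays for it. It comes in three versions: against one user (URHP), against miners (MRHP), and against miners joined by up to $d$ users ($d$-CRHP). Their main positive result is that a posted-price lottery satisfies UIC, MIC, and all three versions, with positive miner revenue. It assumes $m<M/2$ colluding miners and $d\le k$.

The first assumption may look like a convenience. Without an honest majority, MPC is still *secure with abort*: all that the coalition gains is the option to cancel the block after seeing it. Shi, Chung, and Wu [SCW23, Remark 1.5] carry their results on incentive compatibility over to this setting, on the ground that nobody profits from a cancelled block. An abort also costs the colluding miners their revenue, and RHP does not forbid costly harm. We therefore ask:

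> *Against how many miners and how many users can a TFM be rational-harm proof?*

### 1.1 Our Results

**Model at a Glance.** We use the definitions of [ZPW26], recalled in Section 3. Mechanisms may be randomized. They are individually rational, budget feasible, and weakly symmetric, and the miners share the revenue equally. Deviations may be randomized, and CRHP protects both honest users and honest miners. *Weak* CRHP constrains only strictly profitable deviations. As in [SCW23], a coalition with $m\ge M/2$ miners may abort after seeing the outcome, in which case everybody gets zero.

**Landscape without an Honest Majority.** Our main result holds for all mechanisms in this model. It assumes neither MIC nor positive revenue.

**Theorem 1.1 (Impossibility under abort).** *Let $M/2\le m<M$. Suppose a TFM satisfies UIC, URHP, and $2$-CRHP against $m$ miners. Then no bid is confirmed when some other bid is zero. Moreover, on every bid vector, either all users have positive utility or none does.*

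If we drop URHP and weaken CRHP, the mechanism still cannot keep paying the miners as bids arrive.

**Theorem 1.2 (Impossibility under weak CRHP).** *Let $M/2\le m<M$. Suppose a TFM satisfies UIC and weak $2$-CRHP against $m$ miners. Then every bid vector can be extended, by adding bids, to one with zero miner revenue.*

**Matching Feasibility.** The impossibility needs both the abort and the second user. Fix a reserve $r>0$, and call a bid *eligible* if it is at least $r$. Let $q(N)=\min\{1,k/N\}$ for $N\ge1$, and let $q(0)=0$.

> **Posted-price lottery**
>
> - **Inclusion & Confirmation:** Out of $N$ eligible bids, confirm a uniformly random set of $\min\{k,N\}$.
> - **Payment:** Each confirmed bid pays $r$.
> - **Revenue:** If $N=0$, the miners get nothing. Otherwise they get $r$ under the *flat rule*, and $r\,q(N)$ under the *ticket rule*.

The flat rule is that of [ZPW26] with its largest allowed revenue. The ticket rule pays the committee as if it held a ticket in the lottery.

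**Theorem 1.3 (Feasibility).** *The lottery satisfies UIC, MIC, URHP, MRHP, and $d$-CRHP against $m$ miners in each of these cases:*

1. *with the flat rule, for $d=1$ and every $m<M$;*
2. *with the ticket rule, for every $d$ and every $m<M/2$.*

*The second case extends to every $m<M$ if an abort must be decided before the outcome is seen.*

Applying Theorem 1.2 to a single bid at the reserve gives the exact threshold.

**Corollary 1.4.** *Let $1\le m<M$ and $d\ge1$. Consider TFMs whose expected revenue is positive whenever some bid reaches a fixed reserve. Such a TFM can satisfy UIC, MIC, URHP, MRHP, and $d$-CRHP against $m$ miners if and only if $m<M/2$ or $d=1$.*

**Landscape with an Honest Majority.** The restriction $d\le k$ is thus unnecessary for feasibility. It is, however, exactly the range in which the lottery can sustain its revenue under congestion.

**Theorem 1.5 (Optimal revenue of the lottery).** *Let $1\le m<M/2$. Consider a TFM with the lottery's confirmation and payment rules and any revenue rule. Let $\mathbf b$ have $N\ge1$ bids above $r$ and none equal to $r$. Against $m$ miners:*

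1. *weak $1$-CRHP implies that the expected revenue on $\mathbf b$ is at most $r$;*
2. *weak $(k+1)$-CRHP implies that it is at most $r\,q(N)$.*

The flat rule attains the first bound for all $d\le k$ [ZPW26, Theorem 1.7]. The ticket rule attains the second for all $d$.

**Arbitrary Protocols.** A real committee could answer an abort by restarting, slashing the offenders, or compensating the users. Our last result allows all of these.

**Theorem 1.6 (Informal; see Theorem 6.1).** *Consider an $L$-round protocol among the miners, with no outside randomness or timing assumption, that never transfers more than $D$ in total. Suppose its honest execution is a UIC mechanism that treats equal bids equally. Suppose also that a highest bid among $n$, if it is at least $r$, is confirmed with probability at least $1/n$. Then two users and at most $\lceil M/2\rceil$ miners can strictly profit while harming an honest user, at values $O(k^8L(D+r))$.*

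**Organization.** Section 2 gives an overview, and Section 3 gives the model. Sections 4 and 5 treat committees without and with an honest majority. Section 6 treats arbitrary protocols.

### 1.2 Design Implications and Rationale

**Fairness is the property that matters.** All our attacks work under perfect censorship resistance. In Theorems 1.1 and 1.2, the coalition also has no say in the random draw and can only refuse the result. By Theorem 1.3, a refusal made before the draw is harmless. A designer who wants harm-proofness should therefore guard against a party that can withhold an outcome it already knows.

**Scope.** Our lower bounds use randomized deviations, which the definition of RHP allows. Theorems 1.1 and 1.2 concern unpunished aborts and use the protection of honest miners. Theorem 1.6 needs neither feature, but it covers fewer mechanisms and needs large values. Theorem 1.5 concerns only the lottery's allocation and payments.

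### 1.3 Additional Related Work

**Transaction fee mechanisms.** The closest work is [ZPW26]. Its plain-model impossibility lets a single miner censor bids and choose the randomness. We keep its broad plan of bounding the number of winners and then adding ever lower bids, but neither of its attacks is available to us.

The MPC-assisted model and the lottery come from [SCW23]. That paper also observes that a marginal user can help a partner by withdrawing, and it rules out incentive compatibility for coalitions with two users. This does not settle RHP, which tolerates profitable deviations. Summing the second-order costs of many small misreports is a technique from [CS23]. See [GH05] for collusion among bidders alone, and [PSZ23] for the related notion of nonbossiness.

**Fairness and aborts.** Cleve [Cle86] ruled out unbiased coin tossing without an honest majority, and Theorem 1.6 is a reduction to his result. Game-theoretic notions of fairness can sometimes avoid that barrier [CGL+18, WAS22]. Selective withholding by an auctioneer is studied in [FW20], where the goal is credibility.

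## 2 Technical Overview

**Why a costly abort matters.** Run the lottery with the flat rule on $k+2$ eligible users. Let user $i$ have value $r$ and user $j$ have a larger value. If $i$ withdraws, the pair profits and the revenue is unchanged. If the coalition aborts, it loses utility, and so do the honest miners. Neither deviation violates RHP. But the coalition can withdraw most of the time and abort occasionally. It then profits while the honest miners lose.

The ticket rule repairs this for blind aborts, because a withdrawal now raises the revenue in proportion. After seeing the outcome, however, the coalition can abort exactly when neither $i$ nor $j$ is confirmed. This destroys revenue at no cost to its users, and so cancels whatever the withdrawal gave the honest miners.

**General mechanisms.** An arbitrary TFM could correlate its confirmations so that this abort is never available. We first show that it cannot do so for low bids. If a lower bid were served more often than a higher one, their owners would swap bids. Hence two bids that lie below $2k$ others are sometimes both left out.

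Next, raise one of these low bids by a small step, and suppose this hurts the other. If the revenue rises, the step is a profitable and harmful overbid. If the revenue does not rise, reversing the step benefits the pair, and the abort above applies. So low bids cannot hurt one another. With finite capacity, they must get no utility at all.

This leaves mechanisms resembling a second-price auction, in which a losing bid sets the winner's price. Near a tie, the loser and the winner have almost nothing to lose from an abort, and we show that the revenue there is zero. Finally, URHP and CRHP prevent the revenue from vanishing in this way when a zero bid is present.

## 3 Model and Preliminaries

### 3.1 Transaction Fee Mechanism

On a bid vector $\mathbf b$, a TFM draws an *outcome*. It consists of confirmations $X_i\in\{0,1\}$, payments $P_i$, and a total revenue $R$, with
$$\sum_iX_i\le k,\qquad 0\le P_i\le b_iX_i,\qquad 0\le R\le\sum_iP_i .$$
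We write $\mu(\mathbf b)=\mathbb E[R]$. *Weak symmetry* means that the joint law of $R$ and the multiset $\{(b_i,X_i,P_i)\}_i$ depends only on the multiset of bids. We therefore treat bid vectors as multisets, and write $\mathbf c+t$ for $\mathbf c$ with a bid $t$ added. A bid is *unique* if no other bid has the same amount.

As in [SCW23], the rules may read the whole bid vector. In [ZPW26], the rules after inclusion read only the block. Our lower bounds cover that special case, and Remark 5.2 adapts the ticket rule to it for $k\ge2$.

### 3.2 Strategies and Rational-Harm Proofness

An honest user bids its value. A user's utility is its value if its transaction is confirmed, minus its payments. Each miner receives $R/M$.

Strategic players see the honest bids. They may then change or withdraw their own bids and inject fake bids of value zero. A coalition with at least $M/2$ miners then sees the outcome and may abort, in which case nothing is confirmed or paid. All these choices may be randomized.

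UIC says that no single user gains by deviating, and MIC says that no coalition of miners does.

**Definition 3.1 ([ZPW26]).** A TFM is *RHP* against a coalition if, at every value profile, no deviation that weakly raises the coalition's expected joint utility lowers the expected utility of a protected outsider. It is *weakly RHP* if this holds for all strictly profitable deviations.

URHP concerns one user and protects the other users. MRHP concerns miners alone, and $d$-CRHP concerns miners joined by between one and $d$ users. Both protect all outside users and miners. "Against $m$ miners" means that the coalition has between one and $m$ miners.

For a coalition with $m<M$ miners, put $\rho=m/M$. For a deviation $S$, let $U(S)$ be the change in the colluding users' expected utility, net of all payments for fake bids. Let $\Delta(S)$ be the change in expected total revenue. The coalition gains
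$$G(S)=U(S)+\rho\,\Delta(S),$$
and the honest miners are harmed exactly when $\Delta(S)<0$.

For $w\ge0$, we write $S+wS'$ for the mixture of $S$ and $S'$ with odds $1:w$. Only signs matter in Definition 3.1, so we omit the normalizing factor $1/(1+w)$.

**Fact 3.2.** *Suppose a TFM is weakly RHP against a coalition, and some deviation $S'$ harms a given protected outsider. Then every strictly profitable deviation $S$ at that profile strictly benefits this outsider.*

*Proof.* Otherwise $S+wS'$ is strictly profitable and harmful for small $w>0$. ∎

### 3.3 Myerson's Lemma

For $t\notin\mathbf c$, let $x(t\mid\mathbf c)$ be the confirmation probability of the bid $t$ in $\mathbf c+t$. This is well defined by weak symmetry. For every $t\ge0$, put
$$u(t\mid\mathbf c)=\int_0^tx(s\mid\mathbf c)\,ds .$$
Under UIC, Myerson's lemma [Mye81] says that a user's confirmation probability is nondecreasing in its bid, and that its truthful utility is the integral of this probability. We use three consequences.

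- **(M1)** A truthful user of value $t$ facing $\mathbf c$ has utility $u(t\mid\mathbf c)$, even if $t\in\mathbf c$. This function is nondecreasing and $1$-Lipschitz in $t$.
- **(M2)** If $u(t\mid\mathbf c)=0$, then every bid below $t$ facing $\mathbf c$ has confirmation probability zero.
- **(M3)** Let $s<s'$ lie outside $\mathbf c$. A user who has one of these values and bids the other loses at most $(s'-s)\big(x(s'\mid\mathbf c)-x(s\mid\mathbf c)\big)$. Along an increasing sequence with gaps at most $\eta$, these bounds sum to at most $\eta$.

## 4 Characterization without an Honest Majority

### 4.1 Feasibility Results

**Lemma 4.1.** *The lottery satisfies UIC and URHP under any revenue rule. With the flat rule, it also satisfies MIC, MRHP, and $1$-CRHP against every $m<M$.*

*Proof.* Let $h$ be the number of eligible outside bids, and let $v$ be the strategic user's value.

**UIC and URHP** (as in [ZPW26]): The truthful utility is $q(h+1)(v-r)^+$. No pure deviation gives more. One that submits an eligible fake bid, or an eligible primary bid when $v<r$, gives strictly less. So a deviation that loses nothing almost surely does not increase the number of eligible bids, and it harms no user.

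**MIC, MRHP, and $1$-CRHP:** If the coalition has no user, put $v=0$.

Suppose $h\ge1$. Even with aborts, the user's utility net of fake payments is at most $q(h+1)(v-r)^+$. The colluding miners' share is at most $\rho r$. Honesty attains both bounds, so no deviation is profitable, and one that loses nothing also attains both. Such a deviation almost surely does not abort. By the previous paragraph it harms no user, and the revenue remains $r$.

Suppose $h=0$. Outside users have utility zero and cannot be harmed. If $v\ge r$, honesty gives $v-r+\rho r>0$, the maximum over all outcomes. A deviation that loses nothing must then deliver a nonempty block almost surely, which preserves the revenue. If $v<r$, the honest revenue is zero, so nobody can be harmed. Finally, miners alone pay at least $r>\rho r$ for a nonempty block, which gives MIC. ∎

This proves part 1 of Theorem 1.3.

**All-or-nothing mechanisms survive.** Theorem 1.1 cannot be strengthened to say that nothing is ever confirmed. Take the all-or-nothing posted price of [ZPW26] with flat revenue. If there are between one and $k$ bids, all strictly above $r$, it confirms them at price $r$ and pays the miners $r$. Otherwise it confirms nothing.

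Fake bids never repair a failing nonempty vector, and a confirmed fake bid costs $r$, so UIC and MIC hold. If the honest block is empty, nobody can be harmed. Otherwise honesty gives every strategic party its largest possible utility, which is positive. Outsiders are harmed only by an empty or aborted block, which gives that party zero. So all versions of RHP hold for every $d$ and $m<M$.

### 4.2 Impossibilities

*For the rest of Section 4, the TFM satisfies UIC and weak $2$-CRHP against $m$ miners, where $M/2\le m<M$.* "The coalition of $i$ and $j$" means these users together with $m$ miners.

We begin with three lemmas. The first says that if the colluding users can gain at all, then destroying revenue must be proportionally costly to them.

**Lemma 4.2.** *Suppose a coalition with one or two users has a deviation $S$ with $U(S)\ge g>0$ and $0\le\Delta(S)\le B$. Then, at the same profile, every deviation $S'$ with $U(S')\ge-e$, where $e\ge0$, satisfies $\Delta(S')\ge-Be/g$.*

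*Proof.* Suppose $\beta=-\Delta(S')>Be/g$. If $\Delta(S)=0$, then for large $w$ the mixture $S'+wS$ is strictly profitable and lowers the revenue.

Otherwise take $w=\beta/\Delta(S)$. The mixture $S'+wS$ leaves the revenue unchanged, and the users gain at least $-e+\beta g/B>0$. With a slightly smaller $w$, it is still strictly profitable and lowers the revenue. Both cases contradict weak CRHP. ∎

For a bid vector $\mathbf b$, let $Y$ be the event that somebody benefits from the outcome:
$$Y=\{R>0\}\cup\{b_iX_i>P_i\text{ for some }i\}.$$
Put $y_i=\Pr[Y\text{ and }X_i=1]$. The truthful utility of user $i$ is at most $b_iy_i$.

**Lemma 4.3.** *Suppose $\mu(\mathbf b)>0$. If the bid $b_i$ is unique and lies below $n$ unique bids, then $y_i\le\frac{k}{n+1}\Pr[Y]$.*

*Proof.* Let $b_\ell>b_i$ be unique. The coalition of $i$ and $\ell$ can swap their two bids and abort outside $Y$. Here $Y$ is evaluated on the submitted bids.

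By weak symmetry, the swap preserves the joint law of $R$, the indicator of $Y$, and the results of the two bids. Outside $Y$, the revenue and all truthful utilities are zero. Hence this deviation has
$$\Delta=0,\qquad U=(b_\ell-b_i)(y_i-y_\ell).$$
Always aborting harms the honest miners, since $\mu(\mathbf b)>0$. The swap does not benefit them, so by Fact 3.2 it is not strictly profitable. Thus $y_i\le y_\ell$. The lemma follows because $\sum_\ell y_\ell\le k\Pr[Y]$, where the sum is over all bids. ∎

**Lemma 4.4.** *Suppose $\mu(\mathbf b)>0$, and let $b_i,b_j$ be two unique bids that both lie below $2k$ unique bids. Then the coalition of $i$ and $j$ has no deviation $S$ at $\mathbf b$ with both $U(S)>0$ and $G(S)>0$.*

*Proof.* By Lemma 4.3, $y_i+y_j\le\frac{2k}{2k+1}\Pr[Y]<\Pr[Y]$. So the event $Z=Y\cap\{X_i=X_j=0\}$ has positive probability. Let $S'$ bid truthfully and abort exactly on $Z$. Then $U(S')=0$.

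Suppose $S$ exists. Weak CRHP gives $\Delta(S)\ge0$, so Lemma 4.2 with $e=0$ gives $\Delta(S')\ge0$. Hence $R=0$ almost surely on $Z$, and $G(S')=0$. By the definition of $Y$, some outside user then gets positive expected utility from the outcomes in $Z$, and $S'$ harms this user. For large $w$, the mixture $S+wS'$ is strictly profitable and harms the same user, a contradiction. ∎

The following lemma is the core of both impossibility theorems.

**Lemma 4.5.** *Let $\mathbf c_0$ contain a zero bid, and suppose that:*

> $(\ast)$ *For every $\mathbf c\supseteq\mathbf c_0$ and $t\notin\mathbf c$ with $u(t\mid\mathbf c)>0$, we have $\mu(\mathbf c+t+s)>0$ for all but finitely many $s$.*

*Then $u(t\mid\mathbf c_0)=0$ for every $t$.*

We first derive the theorems, and prove the lemma in Section 4.3.

**Proof of Theorem 1.1.** Let $\mathbf c_0$ contain the bid of a user $z$ of value zero. We verify $(\ast)$. Take $\mathbf c\supseteq\mathbf c_0$ and $t\notin\mathbf c$ with $u(t\mid\mathbf c)>0$. Let $\theta=\inf\{s:u(s\mid\mathbf c+t)>0\}$, which may be infinite.

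If $s>\theta$, the user bidding $s$ has positive utility in $\mathbf c+t+s$. If $s<\theta$, the bid $s$ is unconfirmed by (M2). At the profile $\mathbf c+t$, user $z$ can then inject $s$ for free, so URHP gives $u(t\mid\mathbf c+s)\ge u(t\mid\mathbf c)>0$.

Thus, for every $s\ne\theta$, some user other than $z$ has positive utility in $\mathbf c+t+s$. If the revenue there were zero, $z$ and the miners could abort at no loss and harm that user, contradicting CRHP. So $(\ast)$ holds. By Lemma 4.5 and (M2), no bid facing $\mathbf c_0$ is confirmed.

For the second statement, suppose user $i$ has zero utility and user $j$ has positive utility. If $i$ bids zero, it loses nothing, and $j$ becomes unconfirmed. This contradicts URHP. ∎

**Proof of Theorem 1.2.** Suppose every vector containing $\mathbf b$ has positive revenue. Consider the vector made of two copies of $\mathbf b$ and two zero bids. Its revenue is positive, so one of its bids is confirmed with positive probability. Remove that bid, and call the rest $\mathbf c_0$.

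Then $\mathbf c_0$ contains $\mathbf b$ and a zero bid, so $(\ast)$ holds. But $u(t\mid\mathbf c_0)>0$ for large $t$ by (M2), which contradicts Lemma 4.5. ∎

### 4.3 Proof of Lemma 4.5

Assume $(\ast)$, and let $z$ be a user of value zero in $\mathbf c_0$. Call $(\mathbf c,t)$ a *winning pair* if $\mathbf c\supseteq\mathbf c_0$, $t\notin\mathbf c$, and $u(t\mid\mathbf c)>0$. By continuity, it suffices to show that there is no winning pair.

The first claim places a new bid above a winner. The second shows that a winner below $2k$ bids cannot be crowded out.

**Claim 4.6.** *If $(\mathbf c,t)$ is a winning pair, then there are $\tau<\sigma\le t$ with $\sigma\notin\mathbf c$ such that $(\mathbf c+\sigma,\tau)$ is a winning pair.*

*Proof.* Suppose not. By continuity,
$$u(\sigma\mid\mathbf c+\sigma)=0\qquad\text{for all }\sigma\in(0,t]\text{ outside }\mathbf c.\tag{1}$$
Let $a=u(t\mid\mathbf c)$, so $0<a\le t$. By $(\ast)$, we can fix $s\in(t-a/2,t)$ outside $\mathbf c$ with $\mu(\mathbf c+t+s)>0$. We will show that this revenue is zero.

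For $\tau\in(s,t]$ outside $\mathbf c$, consider the profile $\mathbf c+s+\tau$. Let $i$ have value $s$, let $j$ have value $\tau$, and write $f(\tau)$ for the expected revenue. By (1) with $\sigma=\tau$ and (M2), user $i$ is unconfirmed. By (1) with $\sigma=s$ and (M1), user $j$ has utility at most $\tau-s$.

Let $S$ be the deviation of the coalition of $i$ and $j$ in which $i$ withdraws. Then
$$U(S)=u(\tau\mid\mathbf c)-u(\tau\mid\mathbf c+s)\ge a-(t-\tau)-(\tau-s)>a/2 .$$
Conversely, at the profile $\mathbf c+\tau$, user $z$ and the miners can inject $s$. They pay nothing and harm $j$, so by weak CRHP the injection does not raise the revenue. Therefore
$$0\le\Delta(S)\le\mu(\mathbf c+\tau)\le B,\qquad\text{where }B=k\max(\mathbf c+t).$$

Put $\kappa=2B/a$, which does not depend on $\tau$. We apply Lemma 4.2 to two further deviations of this coalition. Always aborting costs the users at most $\tau-s$, so
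$$f(\tau)\le\kappa(\tau-s).\tag{2}$$
If $j$ underbids to $\tau'\in(s,\tau)$ outside $\mathbf c$, then $i$ stays unconfirmed, so (M3) gives
$$f(\tau)-f(\tau')\le\kappa(\tau-\tau')\big(x(\tau\mid\mathbf c+s)-x(\tau'\mid\mathbf c+s)\big).\tag{3}$$

Choose $s<\tau_1<\dots<\tau_p=t$ outside $\mathbf c$, with all gaps at most $\eta$. Apply (2) to $\tau_1$, and sum (3) over consecutive points. This gives $f(t)\le2\kappa\eta$. Since $\eta$ is arbitrary, $f(t)=0$, contrary to the choice of $s$. ∎

**Claim 4.7.** *Let $(\mathbf c,t)$ be a winning pair, and suppose $\mathbf c$ has $2k$ unique bids that are at least $T$, where $T>t$. Let $s\in(0,T)$ lie outside $\mathbf c+t$ and satisfy $\mu(\mathbf c+t+s)>0$. Then $u(t\mid\mathbf c+s)\ge u(t\mid\mathbf c)$.*

*Proof.* By $(\ast)$, choose $0=s_0<s_1<\dots<s_p=s$ with gaps at most $\eta$, such that $s_\ell\notin\mathbf c+t$ and $\mu(\mathbf c+t+s_\ell)>0$ for all $\ell\ge1$. Put $\mathbf b^0=\mathbf c+t$ and $\xi_0=0$. For $\ell\ge1$, put
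$$\mathbf b^\ell=\mathbf c+t+s_\ell,\qquad \xi_\ell=x(s_\ell\mid\mathbf c+t),\qquad e_\ell=(s_\ell-s_{\ell-1})(\xi_\ell-\xi_{\ell-1}).$$
Let $j$ be the user of value $t$. Let $i$ be the user of value $s_\ell$ in $\mathbf b^\ell$; this user is absent from $\mathbf b^0$.

At either of the profiles $\mathbf b^{\ell-1}$ and $\mathbf b^\ell$, a single user other than $j$ can produce the other vector at a cost of at most $e_\ell$ to itself. For $\ell\ge2$, user $i$ misreports and (M3) applies. For $\ell=1$, either $z$ injects $s_1$ or $i$ withdraws, and each costs at most $s_1\xi_1=e_1$.

Let $h_\ell$ be the utility of $j$ in $\mathbf b^{\ell-1}$ minus its utility in $\mathbf b^\ell$. Suppose $h_\ell>2e_\ell$. Then the move from $\mathbf b^{\ell-1}$ to $\mathbf b^\ell$ harms $j$, so it is not strictly profitable for the moving user and the miners. Hence
$$\rho\big(\mu(\mathbf b^\ell)-\mu(\mathbf b^{\ell-1})\big)\le e_\ell .$$
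Now let the coalition of $i$ and $j$ make the reverse move at $\mathbf b^\ell$. This deviation has
$$U\ge h_\ell-e_\ell>0,\qquad G\ge h_\ell-2e_\ell>0 .$$
In $\mathbf b^\ell$ the revenue is positive, and the bids of $i$ and $j$ are unique and lie below $2k$ unique bids. This contradicts Lemma 4.4.

So $h_\ell\le2e_\ell$ for every $\ell$. Summing gives $u(t\mid\mathbf c)-u(t\mid\mathbf c+s)\le2\eta$, and $\eta$ is arbitrary. ∎

**Completing the proof.** Suppose a winning pair exists, and apply Claim 4.6 a total of $2k$ times. The added bids are new and strictly decreasing. We obtain a winning pair $(\mathbf c,t)$ in which $\mathbf c$ has $2k$ unique bids that are at least some $T>t$. Let $a=u(t\mid\mathbf c)>0$.

Now add $n\ge1$ new, distinct bids from $(t,T)$, one at a time. By $(\ast)$, each can be chosen so that the revenue is positive. By Claim 4.7, the user of value $t$ keeps utility at least $a$, so the pair stays winning and the process can continue.

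In the final vector, this user's bid is unique and lies below at least $n$ unique bids. Lemma 4.3 gives $a\le tk/(n+1)$, which fails for large $n$. ∎

## 5 Characterization with an Honest Majority

### 5.1 Feasibility for Any Number of Users

The next lemma, together with Lemma 4.1, completes the proof of Theorem 1.3.

**Lemma 5.1.** *Let $m<M$. Suppose the coalition cannot abort, or can abort only before seeing the outcome. Then the lottery with the ticket rule satisfies MIC, MRHP, and $d$-CRHP for every $d$.*

*Proof.* The rule is budget feasible because $r\,q(N)\le r$. Let $N$ be the number of eligible bids under honest play. Summing over the colluding users, define
$$A=\rho r+\sum_i(v_i-r)^+>0 .$$
The coalition's honest utility is $A\,q(N)$.

For a pure deviation that produces $N'$ eligible bids, put $Q=q(N')$. If the deviation aborts, put $Q=0$. The coalition's expected utility is at most $AQ$. An eligible outside user of value $v$ gets $(v-r)Q$, an ineligible one gets zero, and an honest miner gets $rQ/M$.

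**MRHP and $d$-CRHP:** A randomized deviation that loses nothing must have $\mathbb E[Q]\ge q(N)$. It therefore harms no outsider.

**MIC:** Miners alone can only add bids. If $N\ge1$, then $Q\le q(N)$, so they gain nothing. If $N=0$, injecting $f\ge1$ eligible bids gives them $Q(\rho r-fr)\le0$. ∎

**Remark 5.2 (Reading only the block).** For $k\ge2$, the revenue rule need not know $N$. When $N\ge1$, add one dummy ticket and draw $\min\{k,N+1\}$ of the $N+1$ tickets. Confirm the real bids drawn, and pay the miners $r$ exactly when the block is nonempty and not full. This happens exactly when the dummy is drawn. The proofs of UIC, URHP, and Lemma 5.1 apply unchanged with $q(N)=\min\{1,k/(N+1)\}$ for $N\ge1$.

### 5.2 Optimality of the Revenue

**Proof of Theorem 1.5.** Fix the number $n$ of bids. For $1\le J\le n$, let $\mu_J$ be the expected revenue when $J$ bids equal $2r$ and the rest are zero.

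**Part 1.** For $N=1$, the bound is budget feasibility. For larger $N$, consider a user $i$ colluding with the miners, and an outside user whose value exceeds $r$. The coalition can harm this outsider by injecting $k$ eligible bids. By Fact 3.2, no deviation that fails to benefit the outsider is strictly profitable. This has two consequences whenever some bid other than $b_i$ exceeds $r$.

- Moving $b_i$ within $[0,r)$, or within $[r,\infty)$, leaves the revenue unchanged. Such a move changes no user's utility, so it cannot raise the revenue, and the same holds for the reverse move.
- Moving $b_i$ from $[0,r)$ to $[r,\infty)$ does not raise the revenue. The move does not benefit the outsider, and it costs a user of value $v<r$ at most $r-v$. By the first point, we may take $v$ arbitrarily close to $r$.

By the first point, a vector with $J$ eligible bids has revenue $\mu_J$ if one of its bids equals $2r$: move every other bid to $2r$ or to zero. The same holds if $J\ge2$ and some bid exceeds $r$, since we can first move another eligible bid to $2r$. By the second point,
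$$\mu(\mathbf b)=\mu_N\le\dots\le\mu_1\le r .$$

**Part 2.** By Part 1, we may assume $N>k$. For $k<J\le n$, put
$$\delta_J=q(J-1)-q(J)>0,\qquad \lambda_J=\frac{\mu_{J-1}-\mu_J}{\delta_J}.$$

We first show that $\lambda_{k+1}\ge\mu_k$. Consider one user of value $V>r$ and $k$ users of value $r$, with all other values zero. These $k+1$ users collude with the miners.

With probability $\pi>q(k+1)$, the first user bids $2r$ and one user of value $r$ bids zero. Otherwise they all bid zero. This deviation has
$$U=(\pi-q(k+1))(V-r),\qquad \Delta=\pi\mu_k-\mu_{k+1}.$$
It is strictly profitable for large $V$, so $\Delta\ge0$. Letting $\pi$ decrease to $q(k+1)$ gives $\mu_{k+1}\le q(k+1)\mu_k$, that is, $\lambda_{k+1}\ge\mu_k$.

Next we show that $\lambda_J\le\lambda_{J+1}$ for $k<J<n$. Take a profile with $J$ eligible users, including an outsider of value $2r$ and a user $i$ of value $r$. Let a user $i'$ have value $v<r$.

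For the coalition of $i$ and $i'$, let $S$ lower the bid of $i$ to zero, and let $S'$ raise the bid of $i'$ to $r$. If $w>\delta_J/\delta_{J+1}$, then $S+wS'$ harms the outsider. So it is not strictly profitable:
$$\rho\lambda_J\delta_J-w\big(\rho\lambda_{J+1}\delta_{J+1}+q(J+1)(r-v)\big)\le0 .$$
Letting $v\to r$ and $w\to\delta_J/\delta_{J+1}$ gives $\lambda_J\le\lambda_{J+1}$.

Thus every $\lambda_J$ is at least $\mu_k$, and
$$\mu_N=\mu_k-\sum_{J=k+1}^N\lambda_J\delta_J\le\mu_k-\mu_k\big(1-q(N)\big)\le r\,q(N).\qquad∎$$

## 6 Impossibility for Arbitrary Protocols

We now replace the ideal functionality by a protocol among $M\ge2$ miners. The bids are public and fixed before it starts. It runs for at most $L$ synchronous rounds, and deviating miners may read a round's messages before sending their own. There is no outside randomness beacon, and no timing assumption on local computation.

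The miners who follow the protocol always output a common outcome. It specifies the confirmed bids and a net transfer to each player, covering fees, revenue, slashing, and compensation. The outcome after some miners stop may be chosen in any way.

**Theorem 6.1.** *Suppose the absolute values of the transfers always sum to at most $D$. Suppose that honest executions implement a UIC TFM in which:*

- *equal bids have equal confirmation probabilities;*
- *among $n$ bids, each highest bid is confirmed with probability at least $1/n$, provided it is at least $r$.*

*Then there is a profile with values $O(k^8L(D+r))$ at which two users and at most $\lceil M/2\rceil$ miners gain at least $D+r$, while an honest user loses at least $D+r$. Within the protocol, these miners deviate only by stopping early.*

The lottery satisfies the assumptions on honest executions. We use Cleve's theorem in the following form; see also [CHOR18, Section 5.3].

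**Lemma 6.2 ([Cle86]).** *Consider an $L$-round two-party protocol in which each party outputs a bit, even if the other stops early. Suppose honest outputs agree with probability at least $1/2+\gamma$. Then one party has an efficient early-stopping strategy under which the probability that the other outputs $1$ differs from $1/2$ by at least $\gamma/(4L+1)$.*

**Proof of Theorem 6.1.** Put
$$K=k+1,\qquad W=\max\{r,\,20K^2D\},\qquad V=1600K^6L(W+2D).$$
Consider $K$ *high* users of value $V$ and $n$ *low* users of value $W$. Let $q_n$ be the honest confirmation probability of a high user. Then
$$\frac1{K+n}\le q_n\le\frac{k}{n+1}+\frac1{20K^2}.\tag{4}$$
The lower bound is an assumption. For the upper bound, change the value of one high user to $W$. Its truthful utility is at most $Wk/(n+1)$. Bidding $V$ gives it at least $Wq_n-D$, so UIC yields (4).

**Step 1: shifting all high users together.** By (4), $q_0\ge1/K$ and $q_{4K^2}\le1/(2K)$. So some $n$ with $1\le n\le4K^2$ satisfies
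$$q_{n-1}-q_n\ge\delta,\qquad\text{where }\delta=\frac1{8K^3}.$$
Fix the profile with this $n$. Again by (4), $q_n\ge1/(5K^2)$ and $q_{20K^3}\le1/(10K^2)$, and these differ by at least $\delta$.

A coalition containing a low user thus has two moves that leave the protocol itself honest. By withdrawing that user, it raises every high user's confirmation probability by a common amount of at least $\delta$. By injecting $20K^3-n$ bids of $W$, it lowers them all by a common amount of at least $\delta$.

**Step 2: separating two high users.** Fix a high user $j$. Whenever $j$ is confirmed, one of the other $k$ high users is not. So some high user $\ell$ satisfies
$$\Pr[X_j\ne X_\ell]\ge q_n/k\ge\frac1{5K^3}.$$

Split the miners into groups of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$, and regard each group as one party. A party outputs $1$ if its outcome has $X_j>X_\ell$, and $0$ if it has $X_j<X_\ell$. Otherwise it outputs a fresh private random bit. Honest outputs agree with probability at least $1/2+1/(10K^3)$.

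Apply Lemma 6.2, and let $x_j,x_\ell$ be the confirmation probabilities under the resulting attack. The honest party outputs $1$ with probability $1/2+(x_j-x_\ell)/2$. After exchanging the names $j$ and $\ell$ if necessary, we can write
$$x_j=q_n+\alpha+\beta,\qquad x_\ell=q_n+\alpha-\beta,\qquad |\alpha|\le1,\qquad \beta\ge\frac1{50K^3L}.$$

**Step 3: cancelling the common shift.** Form the coalition of the attacking group, user $j$, and one low user. Take the move of Step 1 whose sign is opposite to $\alpha$, or either move if $\alpha=0$. Let $\delta'\in[\delta,1]$ be its size.

The coalition runs the attack with probability $\pi=\delta'/(\delta'+|\alpha|)\ge\delta/2$, and makes this move otherwise. The common shifts cancel. The confirmation probability of $j$ rises by $\pi\beta$, and that of $\ell$ falls by $\pi\beta$, where
$$V\pi\beta\ge\frac{V}{800K^6L}=2(W+2D).$$

All other terms in the coalition's utility change by at most $W+2D$. The transfer to $\ell$ changes by at most $2D$. So the coalition gains, and the honest user $\ell$ loses, at least $W+2D\ge D+r$. ∎
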